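# Sharp Limits of Extrapolation for a Regularized Viscosity Algorithm for Split Feasibility Problems with a Surjective Operator

Claude

*Autonomous unpublished manuscript*

We determine how far the error of the regularized viscosity algorithm of Tian and Gong can be reduced by an arbitrary transformation of its iterates. The problem is to find the least-norm $x$ with $Bx\in Q$, where $B$ is surjective, of rank at least two and with condition number $\kappa$, and $Q$ is a closed convex set not containing $0$. As in their numerical example, the auxiliary operators are multiples of the identity and the parameters follow power laws. The best asymptotic error factor that one transformation can guarantee for all $Q$ and all initial points is $(\kappa-1)/(\kappa+1)$ for weights above a critical harmonic sequence, $0$ for the critical weights, and $1$ for smaller weights. For the critical weights, Richardson extrapolation has error $o(1/n)$, and no transformation guarantees a prescribed rate of smaller order than $1/n$. For the implicit algorithm, the best factor is always $(\kappa-1)/(\kappa+1)$.

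## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $B:H_1\to H_2$ be bounded and linear, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed, and convex. The split feasibility problem [2] asks for a point with

$$x\in C,\qquad Bx\in Q. \tag{1}$$

It is usually treated by minimizing over $C$ the convex function

$$f(x)=\tfrac12\operatorname{dist}(Bx,Q)^2,\qquad \nabla f=B^*(I-\operatorname{Proj}_Q)B, \tag{2}$$

whose gradient is Lipschitzian with constant $L=\|B\|^2$.

In 2014, Tian and Gong [1] introduced the algorithm

$$x_{n+1}=\operatorname{Proj}_C\big[s_n\lambda h(x_n)+(I-s_n\mu F)\operatorname{Proj}_C(x_n-\gamma\nabla f(x_n)-\gamma\alpha_nx_n)\big], \tag{3}$$

where $h$ is a contraction, $F$ is strongly monotone and Lipschitzian, and $0<\gamma<2/L$. They proved strong convergence of (3) and of an implicit version. In their numerical example, a $3\times3$ linear system, the error after $2000$ steps is still $9.21\cdot10^{-3}$. Yet the combination $(4x_{2000}-x_{500})/3$ of two rows of their table gives the solution to all four printed decimals. We ask how much of this improvement survives when the right-hand side of the system becomes an arbitrary convex set.

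For the related iteration of Halpern [3], Lieder [4] found the sharp residual bound for the weights $1/(n+2)$, and Barros et al. [5] obtained rates under Hölder error bounds. Extrapolation has been justified for linear problems [6, 7] and, through asymptotic expansions, for several methods with smooth or polyhedral data [8]. Such expansions cannot be expected for a general convex set, since its projection need not be directionally differentiable [9].

On the other hand, Delahaye and Germain-Bonne [10] showed that no transformation accelerates all logarithmically convergent sequences. This does not decide the question for the much smaller family generated by (3). Nor does it address reduction of the error by a constant factor, as studied by Brezinski [11].

We work under the following assumptions, which cover the numerical example of [1].

(i) $B$ is surjective and $\dim H_2\ge2$. We put $\sigma=\inf_{\|y\|=1}\|B^*y\|>0$ and $\kappa=\|B\|/\sigma$.

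(ii) $C=H_1$, $F=I$, and $h=\rho I$, with $\lambda\rho\ge0$ and $m:=\mu-\lambda\rho>0$.

(iii) $0<\gamma<2/L$, $\mu s_0<1$, $\gamma\alpha_0<1$, and, for some $c,n_0>0$ and $c'\ge0$,

$$s_n=c(n+n_0)^{-r},\qquad \alpha_n=c'(n+n_0)^{-r'},\qquad 0<r\le1,\quad r'>r. \tag{4}$$

The answer depends on the number

$$\delta:=\lim_{n\to\infty}\frac1{mns_n}\in[0,\infty). \tag{5}$$

An *instance* consists of a point $x_0\in H_1$ and a nonempty closed convex set $Q$ with $0\notin Q$. Its *solution* $z\neq0$ is the least-norm point of $S=B^{-1}Q$.

A *transformation* is any sequence of maps $E_n=E_n(x_0,\dots,x_n)\in H_1$. These maps may be discontinuous and may depend on $B$ and on the parameters, but they see $Q$ only through the iterates. Let $\Theta$ be the infimum of all $\theta>0$ for which some transformation satisfies, on every instance,

$$\|E_n-z\|\le\theta\|x_n-z\|\quad\text{for all large }n. \tag{6}$$

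We prove that, under (i)–(iii),

$$\Theta=\begin{cases}\dfrac{\kappa-1}{\kappa+1},&\delta<1,\\[2mm] 0,&\delta=1,\\ 1,&\delta>1.\end{cases} \tag{7}$$

Thus, when $\kappa>1$, acceleration on all instances is possible exactly for $s_n\sim1/(mn)$. The example of [1] has $\delta=4/3$, so with its parameters no transformation guarantees any factor below $1$. The upper bounds are claimed only under (i)–(iii). The lower bounds apply to every larger class of problems.

The lower bounds combine the diagonal argument of [10] with a resisting oracle in the sense of [12]. In the critical case, we show that the rescaled error performs gradient descent, up to summable errors, on a decreasing sequence of convex functions. We then use the summation argument behind the $o(1/n)$ estimate for gradient descent (see [13]).

## 2. Preliminaries

**Lemma 1** (see [14]). *Let $\Phi$ be convex with $L$-Lipschitzian gradient, and let $g=\nabla\Phi(Z)$. Then*

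$$\Phi(Y)\le\Phi(Z)+\langle g,Y-Z\rangle+\tfrac L2\|Y-Z\|^2. \tag{8}$$

*If moreover $\min\Phi=\Phi(0)=0$, then*

$$\Phi(Z)\le\langle g,Z\rangle,\qquad \|g\|^2\le L\langle g,Z\rangle,\qquad\|g\|^2\le2L\Phi(Z). \tag{9}$$

**Lemma 2** (Kantorovich's inequality; see [15]). *If the spectrum of a bounded self-adjoint operator $A$ has minimum $a>0$ and maximum $b$, then*

$$\inf_{u\ne0}\frac{\langle Au,u\rangle}{\|Au\|\|u\|}=\frac{2\sqrt{ab}}{a+b}.$$

**Lemma 3** (see [16]). *Let $b_n\ge0$ satisfy $b_{n+1}\le(1-\nu_n)b_n+\nu_nd_n$ for large $n$, where $\nu_n\in(0,1)$, $\sum\nu_n=\infty$, and $d_n\to d\ge0$. Then $\limsup b_n\le d$.*

The following notation is used throughout.

(i) $M$ is the pseudoinverse of $B^*B$, and $v=Mz$. Since $S$ is invariant under $\ker B$, we have $z\in\operatorname{ran}B^*$ and $B^*Bv=z$. Also $BMB^*=I$.

(ii) $u_\parallel$ and $u_\perp$ are the components of $u$ parallel and orthogonal to $z$.

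(iii) $R=(\kappa-1)/(\kappa+1)$ and $\tau(z)=\|v_\perp\|/(\|v\|+\|v_\parallel\|)$.

The number $\tau(z)$ is the tangent of half the angle between $z$ and $Mz$. Lemma 2, applied to $M$ on $\operatorname{ran}B^*$, therefore gives

$$\sup_{0\ne z\in\operatorname{ran}B^*}\tau(z)=R,\qquad (1-R^2)\|v_\perp\|\le2R\|v_\parallel\|. \tag{10}$$

## 3. Main Results

Assumptions (i)–(iii) of Section 1 are in force from now on. Put $\gamma_n=\gamma(1-\mu s_n)$, $t_n=ms_n/\gamma_n+\alpha_n$, and $a_n=\gamma_nt_n$. Then (3) becomes

$$x_{n+1}=x_n-\gamma_n\big(\nabla f(x_n)+t_nx_n\big). \tag{11}$$

Here $t_n$ decreases to $0$, $0<a_n<1$, and $\sum a_n=\infty$. Define

$$\delta_n=\frac{t_n-t_{n+1}}{a_nt_n},\qquad \varepsilon_n=\frac{(1-\delta_n)a_n}{1-\delta_na_n},\qquad \pi_n=\prod_{j<n}(1-a_j).$$

Let $\iota=\min(r,r'-r)$. Up to constant factors, $t_n$ and $a_n$ are the values at $x=n+n_0$ of functions $x^{-r}(1+\psi(x))$ with $\psi^{(j)}(x)=O(x^{-\iota-j})$ for $j\le2$. Hence $\delta_n$ is the value of a function $(r/mc)x^{r-1}(1+\psi(x))$, with the same bounds for $j\le1$. Consequently

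$$\delta_n\to\delta,\qquad\delta_{n+1}-\delta_n=o(a_n),\qquad \varepsilon_n=O(n^{-1-\iota})\ \text{ if }\delta=1. \tag{12}$$

Since $\pi_{n+1}/t_{n+1}=(1-\varepsilon_n)\pi_n/t_n$, the ratio $\pi_n/t_n$ tends to $0$, to a positive number, or to $\infty$, according as $\delta<1$, $\delta=1$, or $\delta>1$.

For a given instance, set

$$Z_n=\frac{x_n-z}{t_n}+v,\qquad g_n=\frac{\nabla f(x_n)}{t_n}+z,\qquad p_n=x_n-M\nabla f(x_n),$$

$$\Phi_n(Z)=\frac12\operatorname{dist}\Big(B(Z-v),\frac{Q-Bz}{t_n}\Big)^2+\langle z,Z\rangle-\frac12\|Bv\|^2,\qquad\varphi_n=\Phi_n(Z_n).$$

**Lemma 4.** *The functions $\Phi_n$ are convex with $L$-Lipschitzian gradients, $\Phi_{n+1}\le\Phi_n$, and $\min\Phi_n=\Phi_n(0)=0$. Moreover, $g_n=\nabla\Phi_n(Z_n)$ and*

$$Z_{n+1}=(1-\varepsilon_n)W_n+\varepsilon_nv,\qquad W_n:=Z_n-\frac{\gamma_n}{1-a_n}\,g_n. \tag{13}$$

*Finally, $Bp_n=\operatorname{Proj}_QBx_n$, the vector $\nabla f(x_n)$ lies in the normal cone of $S$ at $p_n$, and*

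$$p_n-z=t_n(Z_n-Mg_n). \tag{14}$$

*Proof.* The convex set $Q-Bz$ contains $0$, so the sets $(Q-Bz)/t_n$ increase and the $\Phi_n$ decrease. Up to a constant, $\Phi_n(Z)=t_n^{-2}f(z+t_n(Z-v))+\langle z,Z\rangle$. This gives convexity and the assertions on gradients.

Every $q\in Q$ has the form $Bx$ with $x\in S$, and so

$$\langle Bv,q-Bz\rangle=\langle z,x-z\rangle\ge0. \tag{15}$$

Thus the projection of $-Bv$ onto $(Q-Bz)/t_n$ is $0$. It follows that $\Phi_n(0)=0$ and $\nabla\Phi_n(0)=-B^*Bv+z=0$.

By (11), $x_{n+1}-z=(1-a_n)(x_n-z)-a_ng_n$. Division by $t_{n+1}=(1-\delta_na_n)t_n$ gives (13). The assertions on $p_n$ follow from (2), $BMB^*=I$, and the variational characterization of $\operatorname{Proj}_Q$. $\square$

**Proposition 5.** *Fix $K>0$. Assertions (i)–(iii) hold uniformly over all instances with $\|x_0\|,\|z\|\le K$.*

(i) *$Z_n=O(1)$ if $\delta\le1$, and $Z_n=O(\pi_n/t_n)$ if $\delta>1$.*

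(ii) *$g_n=O(1)$, $x_n\to z$, and $p_n\to z$.*

(iii) *If $\delta\le1$, then $\varphi_n\to0$ and $g_n\to0$.*

(iv) *If $\delta\le1$, then on each instance $(Z_n)_\parallel\to0$. Hence $\liminf\|x_n-z\|/t_n\ge\|v_\parallel\|>0$.*

*Proof.* Below, $c_1,c_2,\dots$ are positive constants that depend only on $K$, $B$, and the parameters.

(i) Since $\|g_n\|\le L\|Z_n\|$, any fixed number of initial terms is uniformly bounded. The step size in (13) tends to $\gamma<2/L$, so (9) gives, for large $n$,

$$\|W_n\|^2\le\|Z_n\|^2-c_1\varphi_n. \tag{16}$$

Hence $\|Z_{n+1}\|\le(1-\varepsilon_n)\|Z_n\|+|\varepsilon_n|\|v\|$. If $\delta<1$, then eventually $\varepsilon_n\in(0,1)$. If $\delta=1$, then $\sum|\varepsilon_n|<\infty$. In both cases $Z_n$ is bounded. If $\delta>1$, then eventually $\varepsilon_n<0$ and

$$\|Z_{n+1}\|+\|v\|\le(1-\varepsilon_n)(\|Z_n\|+\|v\|),$$

which gives the stated bound.

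(ii) By (i), $x_n\to z$. Surjectivity gives $\|\nabla f\|^2\ge2\sigma^2f$. From (8), (11), and Young's inequality, we obtain

$$f(x_{n+1})\le(1-c_2)f(x_n)+O(t_n^2),\qquad 0<c_2<1.$$

As $t_{n+1}/t_n\to1$, this implies $f(x_n)=O(t_n^2)$. Thus $\nabla f(x_n)=O(t_n)$, and (ii) follows.

(iii) We have $Z_{n+1}-W_n=O(|\varepsilon_n|)$. By (8) and Young's inequality, for large $n$,

$$\varphi_{n+1}\le\Phi_n(Z_{n+1})\le\varphi_n-c_3\|g_n\|^2+O(\varepsilon_n^2). \tag{17}$$

Since $\varphi_n\le\|g_n\|\|Z_n\|$, the sequence $\varphi_n$ is bounded and $\varphi_{n+1}\le\varphi_n-c_4\varphi_n^2+O(\varepsilon_n^2)$.

Fix $\zeta>0$. From some index on, $\varphi_n\ge\zeta$ implies $\varphi_{n+1}\le\varphi_n-c_4\zeta^2/2$, while $\varphi_n<\zeta$ implies $\varphi_{n+1}<2\zeta$. So $\varphi_n$ stays below $2\zeta$ after a uniformly bounded number of steps. By (9), also $g_n\to0$ uniformly.

(iv) Put $b=\|Bv\|^2=\langle z,v\rangle$ and $u_n=\langle z,Z_n\rangle$. By (15), $(Q-Bz)/t_n$ lies in the half-space $\{y:\langle Bv,y\rangle\ge0\}$. Therefore

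$$\varphi_n\ge\frac{(b-u_n)_+^2}{2b}+u_n-\frac b2\ge\min\Big\{\frac{u_n^2}{2b},\frac b2\Big\},$$

and $u_n\to0$. $\square$

**Theorem 6.** *If $\delta=1$, then on every instance $\|x_n-z\|$ has exact order $1/n$, and*

$$\|2x_n-x_{\lfloor n/2\rfloor}-z\|=o(1/n).$$

*Proof.* The first assertion follows from Proposition 5(i) and (iv). By (13) and (16),

$$\|Z_{n+1}\|^2\le\|Z_n\|^2-c_1\varphi_n+O(|\varepsilon_n|),$$

so $\sum\varphi_n<\infty$. Multiplying (17) by $n$ and summing by parts, we obtain $\sum n\|g_n\|^2<\infty$.

Let $k=\lfloor n/2\rfloor$. By the Cauchy–Schwarz inequality,

$$\sum_{k\le j<n}\|g_j\|\le\Big(\sum_{k\le j<n}\frac1j\Big)^{1/2}\Big(\sum_{j\ge k}j\|g_j\|^2\Big)^{1/2}\to0.$$

Together with (12) and (13), this gives $Z_n-Z_k\to0$. Since $t_k/t_n\to2$,

$$2x_n-x_k-z=2t_n(Z_n-v)-t_k(Z_k-v)=o(t_n).\qquad\square$$

**Theorem 7.** *Let $\delta<1$, let $\Pi_n$ be the orthogonal projection onto the span of $x_n$, and put*

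$$E_{n+1}=x_n+t_n\Pi_nMx_n+\frac{1-R^2}2(I-\Pi_n)\Big(t_nMx_n+\frac{x_{n+1}-x_n}{a_n}\Big). \tag{18}$$

*Then $\limsup\|E_n-z\|/\|x_n-z\|\le R$ on every instance.*

*Proof.* Write $\Delta$ for forward differences, and set

$$V_n:=\frac{\Delta(t_nZ_n)}{a_n}=(1-\delta_n)t_nv-t_nZ_n-g_n. \tag{19}$$

We claim that

$$\limsup_{n\to\infty}\|V_n\|/t_n\le\delta\|v_\perp\|. \tag{20}$$

Let $q_n=\operatorname{Proj}_QBx_n$, $\xi_n=(Bx_n-q_n)/t_n+Bv$, and $b_n=\|V_n\|+t_n$. Then $g_n=B^*\xi_n$, so $\|\xi_n\|\le\|g_n\|/\sigma$. Hence $\xi_n\to0$ and, by (19), $\xi_n=O(b_n)$.

Taking differences in (19) and using (12), we get

$$V_{n+1}=(1-a_n)V_n-B^*\Delta\xi_n-\big(\delta(1-\delta)+o(1)\big)a_nt_nv. \tag{21}$$

Taking differences in $B(t_nZ_n)=q_n-Bz+t_n\xi_n$, we get

$$BV_n=\frac{\Delta q_n}{a_n}+\frac{t_{n+1}}{a_n}\Delta\xi_n-\delta_nt_n\xi_n. \tag{22}$$

Because $\xi_n-Bv$ is normal to $Q$ at $q_n$ for every $n$,

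$$\langle\xi_n,\Delta q_n\rangle\le\langle Bv,\Delta q_n\rangle\le\langle\xi_{n+1},\Delta q_n\rangle.$$

Thus $\langle\Delta\xi_n,\Delta q_n\rangle\ge0$ and $\langle Bv,\Delta q_n\rangle=o(\|\Delta q_n\|)$. Pairing (22) first with $\Delta\xi_n$ and then with $Bv$ yields

$$\begin{aligned}\langle B^*\Delta\xi_n,V_n\rangle&\ge(\gamma^{-1}+o(1))\|\Delta\xi_n\|^2-O(t_nb_n)\|\Delta\xi_n\|,\\ \langle z,V_n\rangle&=o(b_n)+O(\|\Delta\xi_n\|).\end{aligned}$$

The second estimate gives $|\langle v,V_n\rangle|\le\|v_\perp\|\|V_n\|+o(b_n)+O(\|\Delta\xi_n\|)$. Squaring (21), we find

$$\begin{aligned}\|V_{n+1}\|^2\le{}&(1-2a_n)\|V_n\|^2+2\delta(1-\delta)a_nt_n\|v_\perp\|\|V_n\|+o(a_nb_n^2)\\&-\big(2/\gamma-L+o(1)\big)\|\Delta\xi_n\|^2+O(t_nb_n)\|\Delta\xi_n\|.\end{aligned}$$

Since $2/\gamma>L$, the second line is at most $O(t_n^2b_n^2)=o(a_nb_n^2)$. Now use $2\delta t_n\|v_\perp\|\|V_n\|\le\|V_n\|^2+\delta^2t_n^2\|v_\perp\|^2$ and divide by $t_{n+1}^2=(1-\delta_na_n)^2t_n^2$. This gives

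$$\frac{\|V_{n+1}\|^2}{t_{n+1}^2}\le\big(1-(1-\delta+o(1))a_n\big)\frac{\|V_n\|^2}{t_n^2}+\big((1-\delta)\delta^2\|v_\perp\|^2+o(1)\big)a_n.$$

Lemma 3 proves (20).

Next consider

$$G_n:=Z_n+\frac{g_n}{t_n}=(1-\delta_n)v-\frac{V_n}{t_n}=v-\frac{x_{n+1}-x_n}{a_nt_n}.$$

By (20), $G_n$ is bounded and $\|(G_n)_\perp\|\le\|v_\perp\|+o(1)$. By (9), $\langle G_n,Z_n\rangle\ge\|Z_n\|^2$. Since $(Z_n)_\parallel\to0$, completing the square gives

$$\big\|(Z_n-\tfrac12G_n)_\perp\big\|\le\tfrac12\|(G_n)_\perp\|+o(1).$$

Hence $y_n=(v-Z_n)_\perp$ and $w_n=(v-\frac12G_n)_\perp$ satisfy

$$\|y_n-w_n\|\le\tfrac12\|v_\perp\|+o(1),\qquad\|w_n\|\ge\tfrac12\|v_\perp\|-o(1). \tag{23}$$

As $x_n\to z\ne0$, we have

$$\frac{z-x_n}{t_n}=v_\parallel+y_n+o(1),\qquad\frac{E_{n+1}-x_n}{t_n}=v_\parallel+(1-R^2)w_n+o(1).$$

By (23) and (10),

$$\begin{aligned}\frac{\|E_{n+1}-z\|^2-R^2\|x_n-z\|^2}{t_n^2}&=(1-R^2)\big(\|y_n-w_n\|^2-R^2\|w_n\|^2\big)-R^2\|v_\parallel\|^2+o(1)\\&\le\tfrac14(1-R^2)^2\|v_\perp\|^2-R^2\|v_\parallel\|^2+o(1)\\&\le o(1).\end{aligned}$$

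The theorem follows from Proposition 5(iv) and $x_{n+1}-x_n=o(t_n)$. $\square$

We turn to the lower bounds. We first choose a subspace $U$, a relatively open set $\Omega\subset U$, and a field $e$ on $\Omega$.

- If $\delta<1$, suppose that $\kappa>1$ and fix $\theta\in(0,R)$. Let $U=\operatorname{ran}B^*$, $\Omega=\{z\in U\setminus\{0\}:\tau(z)>\theta\}$, and $e(z)=v_\perp/\|v_\perp\|$. By (10), $\Omega\neq\emptyset$.
- If $\delta\ge1$, let $U$ be a two-dimensional subspace of $\operatorname{ran}B^*$ and let $J$ be a rotation of $U$ through a right angle. Let $\Omega=U\setminus\{0\}$ and $e(z)=Jz/\|z\|$.

In both cases $e(z)\in U$ is a unit vector orthogonal to $z$, and $e$ is locally Lipschitzian.

Put $\mathcal H(u)=\{x:\langle x-u,u\rangle\ge0\}$. We consider sets

$$S=\mathcal H(z)\cap\mathcal H(u_1)\cap\dots\cap\mathcal H(u_k),\qquad z\in\Omega,\quad u_i\in U\setminus\{0\},\quad z\in\operatorname{int}\mathcal H(u_i). \tag{24}$$

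The set $Q=BS$ is a closed polyhedron with $B^{-1}Q=S$. With a point $x_0\in U$, it forms an instance whose solution is $z$. By Lemma 4, $-\nabla f(x_n)$ is a nonnegative combination of those vectors $z,u_i$ whose constraints are active at $p_n$. In particular, $x_n\in U$ for all $n$.

Write $e=e(z)$. We call $S$ *admissible* for $x_0$ if the following hold.

(A1) For every $n$, either $\langle p_n-z,z\rangle>0$ or $\langle p_n,e\rangle>0$.

(A2) $\langle p_n,e\rangle\sim\ell_n$, where $\ell_n$ is a positive constant multiple of $t_n$ if $\delta\le1$, and of $\pi_n$ if $\delta>1$.

**Lemma 8.** *Let $S$ have the form (24), and let $x_0\in U$.*

(i) *If $\delta<1$, then (A2) holds with $\ell_n=\|v_\perp\|t_n$, and $x_n-z=-t_nv_\parallel+o(t_n)$.*

(ii) *If $\delta=1$, then $\langle p_n,e\rangle/t_n$ converges.*

(iii) *If $\delta>1$, then (A2) holds if and only if $\langle x_n,e\rangle>0$ for large $n$. In that case $x_n-z=\ell_ne+o(\ell_n)$.*

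*Moreover, some $x_0\in U$ has an admissible set.*

*Proof.* Since $p_n\to z$, only $\mathcal H(z)$ can be active for large $n$. Then $\nabla f(x_n)$ is parallel to $z$, so $(x_n)_\perp=\pi_nw$ for a fixed vector $w$. Hence

$$\langle p_n,e\rangle=\pi_n\langle w,e\rangle+t_n\langle v-Mg_n,e\rangle.$$

Proposition 5 and the behavior of $\pi_n/t_n$ now give (i), (ii), and the equivalence in (iii).

In (iii), $w$ is a multiple of $e$, so it remains to show that $b_n:=\langle x_n-z,z\rangle=O(t_n)$. The lower bound follows from $p_n\in\mathcal H(z)$ and $x_n-p_n=O(t_n)$. For the upper bound, let $n$ be large. If $b_n\le0$, then $b_{n+1}\le Kt_{n+1}$ for a constant $K>0$. If $b_n>0$, then $x_n\in S$, and so $b_{n+1}\le b_n-a_n\|z\|^2$. Since $\sum a_n=\infty$ and $t_n-t_{n+1}=o(a_n)$, the inequality $b_n\le Kt_n$ is eventually reached and then persists.

Finally, take $z\in\Omega$, $S=\mathcal H(z)$, and $x_0=Ae$ with $A>0$. Then $f(x)$ depends only on $\langle x,z\rangle$. Therefore $\nabla f(x_n)=-\nu_nz$, where $0\le\nu_n=O(t_n)$ does not depend on $A$, and

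$$\langle p_n,e\rangle=A\pi_n+\nu_n\langle v,e\rangle.$$

If $\delta<1$, this is positive because $\langle v,e\rangle>0$. If $\delta\ge1$, it is at least $A\pi_n/2$ for all $n$ once $A$ is large. Thus $S$ is admissible. $\square$

The next lemma moves the solution by nearly $\ell_N$ without changing the iterates computed so far. It also preserves admissibility, so the operation can be repeated.

**Lemma 9.** *Let $S$ be admissible for $x_0$, and let $0<\zeta<1/4$. Given $N$, put $\ell=\ell_N$ and*

$$z'=(1+\nu)z+(1-2\zeta)\ell e,\qquad S'=S\cap\mathcal H(z'),$$

*where $\nu>0$ solves $\nu(1+\nu)\|z\|^2=\zeta(1-2\zeta)\ell^2$. For all large $N$, the set $S'$ is admissible for $x_0$ and has solution $z'$. It contains $p_0,\dots,p_N$ and generates the same $x_0,\dots,x_{N+1}$ as $S$.*

*Proof.* Here all asymptotic notation refers to $N\to\infty$. We have $\nu=O(\ell^2)$, $z'\to z$, and $\langle z'-z,z\rangle>0$. So $S'$ has the form (24), with solution $z'$, for large $N$. Direct expansion gives

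$$\langle x-z',z'\rangle=(1+\nu)\langle x-z,z\rangle+(1-2\zeta)\ell\big(\langle x,e\rangle-(1-\zeta)\ell\big). \tag{25}$$

By (A2), there is $j_0$ such that $\langle p_j,e\rangle>(1-\zeta)\ell_j\ge(1-\zeta)\ell$ for $j_0\le j\le N$. For these $j$, (25) is positive at $x=p_j$. By (A1), it is also positive for the finitely many $j<j_0$ when $N$ is large.

Thus $BS'\subset BS$ contains the projections $Bp_0,\dots,Bp_N$, and the iterates agree up to $x_{N+1}$. The strict positivity also proves (A1) for $S'$ when $n\le N$.

Use primes for the quantities attached to $S'$, and put $\Lambda=\zeta\ell/t_N$. This is a positive constant if $\delta\le1$ and tends to infinity if $\delta>1$. By the uniformity in Proposition 5,

$$\sup_{n\ge N}\|g_n'\|=o(\Lambda),\qquad\sup_{n\ge N}\|p_n'-z'\|=o(1). \tag{26}$$

In particular, no $\mathcal H(u_i)$ is active at $p_n'$ for $n\ge N$. Set $y_n=\langle Z_n',e'\rangle$ and $w_n=\langle W_n',e'\rangle$.

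Suppose that $n=N$, or that $n>N$ and $\mathcal H(z)$ is active at $p_n'$. Then $\langle p_n',e\rangle\ge(1-\zeta)\ell$, in the second case by (25). Equivalently, $\langle p_n'-z',e\rangle\ge\zeta\ell$. Since $e'-e=O(\ell)$, (26) gives

$$\langle p_n'-z',e'\rangle\ge(1-o(1))\zeta\ell.$$

By (14), (26), and $t_n\le t_N$, both $y_n$ and $w_n$ are then at least $\Lambda/2$.

For every other $n\ge N$, the vector $g_n'$ is parallel to $z'$, and $w_n=y_n$. Together with (13), we obtain

$$y_N\ge\frac\Lambda2,\qquad w_n\ge\min\Big\{y_n,\frac\Lambda2\Big\},\qquad y_{n+1}=w_n+\varepsilon_n\big(\langle v',e'\rangle-w_n\big).$$

We now use induction on $n\ge N$, with $N$ large.

- If $\delta<1$, then $0<\varepsilon_n<1$ and $\langle v',e'\rangle\to\|v_\perp\|=\Lambda/\zeta$. Hence $y_n\ge\Lambda/2$.
- If $\delta>1$, then $\varepsilon_n<0$ and $\langle v',e'\rangle<\Lambda/4$. Hence $y_n\ge\Lambda/2$.
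- If $\delta=1$, then $w_n$ is uniformly bounded. Hence $y_n\ge\Lambda/2-O(\sum_{j\ge N}|\varepsilon_j|)\ge\Lambda/4$.

In all cases, (14) and (26) give $\langle p_n',e'\rangle\ge t_n\Lambda/8$ for $n\ge N$. This completes (A1). If $\delta>1$, we also have $\langle x_n',e'\rangle=t_n(y_n-\langle v',e'\rangle)>0$. Lemma 8 now gives (A2) in each case. $\square$

**Theorem 10.** *Let $\{E_n\}$ be any transformation.*

(i) *Suppose that $\delta<1$ and $0<\theta<R$, or that $\delta>1$ and $0<\theta<1$. Then on some instance $\|E_n-z\|>\theta\|x_n-z\|$ for infinitely many $n$.*

(ii) *Suppose that $\delta=1$ and $0<\omega_n\to0$. Then on some instance $\|E_n-z\|>\omega_n/n$ for infinitely many $n$.*

*Consequently, (7) holds.*

*Proof.* Say that a point $y$ *defeats* $E_N$ if $\|E_N-y\|>\theta\|x_N-y\|$ in case (i), or if $\|E_N-y\|>\omega_N/N$ in case (ii). For fixed $x_0,\dots,x_N$, this is an open condition on $y$.

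Let $S$ be admissible, and let $z'$ be as in Lemma 9. In case (i), Lemma 8 gives

$$\liminf_{N\to\infty}\frac{\|z-z'\|}{\|x_N-z\|+\|x_N-z'\|}\ge\begin{cases}(1-2\zeta)\tau(z),&\delta<1,\\ (1-2\zeta)/(1+2\zeta),&\delta>1.\end{cases}$$

This exceeds $\theta$ for small $\zeta$. In case (ii), $\|z-z'\|\ge\ell_N/2>2\omega_N/N$ for large $N$. In both cases, the triangle inequality shows that for every large $N$ one of $z,z'$ defeats $E_N$.

Start with $x_0$ and an admissible set $S_1$, with solution $z_1$, and let $\mathcal B_1$ be a closed ball about $z_1$. Given $S_k$, $z_k$, and $\mathcal B_k$, apply the preceding step with an index $N_k$ that exceeds all earlier ones and is so large that $z'\in\operatorname{int}\mathcal B_k$. Let $S_{k+1}$ be one of $S_k,S_k'$ whose solution $z_{k+1}$ defeats $E_{N_k}$. Choose a closed ball $\mathcal B_{k+1}\subset\mathcal B_k$ about $z_{k+1}$, of positive radius at most $1/k$, all of whose points defeat $E_{N_k}$.

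The points $z_k$ converge to a point $z_\infty$ lying in every $\mathcal B_k$. Put $Q=\bigcap_kBS_k$, so that $B^{-1}Q=\bigcap_kS_k$. Since the $S_k$ decrease, this set contains $z_\infty$. Each of its points has norm at least $\|z_k\|$ for all $k$. Thus $(x_0,Q)$ is an instance with solution $z_\infty$.

For each $k$, the set $Q\subset BS_k$ contains the projections $Bp_0,\dots,Bp_{N_k}$ generated by $S_k$. So $Q$ generates the same $x_0,\dots,x_{N_k}$, and $z_\infty$ defeats every $E_{N_k}$. This proves (i) and (ii).

The matching upper bounds in (7) come from Theorem 7 for $\delta<1$, from Theorem 6 for $\delta=1$, and from $E_n=x_n$ for $\delta>1$. $\square$

*Remark 11.* Theorem 6 does not extend to all smooth convex objectives. On that class the best factor is $1$ for every $\delta$, already on the real line. To see this, take $x_0=0$ and

$$f'(x)=-\max_{i\le k}b_i(u_i-x)_+,\qquad 0<u_1<\dots<u_k=z,\quad 0<b_i\le\frac1{2\gamma}.$$

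By (11), $0\le x_n<z$ and $z-x_{n+1}\le(1-\gamma_0b_k)(z-x_n)+a_nz$, so $x_n\to z$. Add a term with $u_{k+1}=z'=z+\sqrt{z-x_N}$, and take $b_{k+1}$ so small that $f'$ is unchanged at $x_0,\dots,x_N$. Then $|z-z'|/(|x_N-z|+|x_N-z'|)\to1$ as $N\to\infty$. The construction with nested balls applies, and the limiting $f'$ is nondecreasing and $1/(2\gamma)$-Lipschitzian.

## 4. An Application

We apply the same method to the implicit algorithm of [1], evaluated at the parameters (4). Under assumptions (i)–(iii) of Section 1, it defines $x_n$ as the unique solution of

$$\nabla f(x_n)+t_nx_n=0. \tag{27}$$

This is Tikhonov regularization of (1). An instance now consists of $Q$ alone.

**Theorem 12.** *For the sequences (27), $\Theta=(\kappa-1)/(\kappa+1)$ for every value of $\delta$.*

*Proof.* All of Lemma 4 except (13) remains valid, and (27) reads $g_n=t_n(v-Z_n)$. Since $\langle g_n,Z_n\rangle\ge0$, we get $\|Z_n\|\le\|v\|$. Hence $g_n=O(t_n)$ and $\varphi_n=O(t_n)$, uniformly for bounded $z$. So the conclusions of Proposition 5 for $\delta<1$ hold.

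For the upper bound, delete the term $(x_{n+1}-x_n)/a_n$ from the right side of (18) and call the result $E_n$. Now $G_n=Z_n+g_n/t_n=v$, so (23) holds. The computation following (23) gives the factor $R$.

For the lower bound, we may assume $\kappa>1$. Use $U$, $\Omega$, $e$, and admissibility as defined for $\delta<1$. Lemma 8(i) holds because $x_n$ is eventually parallel to $z$. The set $\mathcal H(z)$ is admissible: there $\nabla f(x_n)=-\nu_nz$ with $\nu_n>0$, since $0\notin S$, and so $\langle p_n,e\rangle=\nu_n\|v_\perp\|>0$.

In Lemma 9, the points $x_0,\dots,x_N$ are unchanged by uniqueness in (27). If $n\ge N$ and $\mathcal H(z)$ is active at $p_n'$, then $y_n\ge\Lambda/2$ as before. Otherwise $x_n'$ is parallel to $z'$, and $y_n=\langle v',e'\rangle\ge\Lambda/2$. Thus $S'$ is admissible, and the proof of Theorem 10(i) applies. $\square$

For $\delta=1$ and $\kappa>1$, the explicit algorithm can therefore be accelerated on all instances, although the exact Tikhonov approximations cannot.

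## 5. Numerical Result

We evaluate the preceding formulas for the data of [1, Example 10].

*Example 13.* Let

$$B=\begin{pmatrix}1&0&1\\-1&1&0\\1&2&-3\end{pmatrix},\qquad\mu=1,\quad\lambda=\rho=\tfrac12,\quad\gamma=\tfrac1{10},\quad\alpha_n=\frac1{(n+2)^2}.$$

Then $m=3/4$. The characteristic polynomial of $B^*B$ is $x^3-18x^2+54x-36$, with extreme roots approximately $0.954$ and $14.431$. Hence $\kappa\approx3.89$. Table 1 lists the values given by (7) and Theorem 12.

TABLE 1: Best error factor over all instances for Example 13.

| Algorithm | $s_n$ | $\delta$ | $\Theta$ |
|---|---|---|---|
| Explicit | $1/(n+2)$, as in [1] | $4/3$ | $1$ |
| Explicit | $4/(3(n+2))$ | $1$ | $0$ |
| Explicit | $3/(2(n+2))$ | $8/9$ | $\approx0.591$ |
| Explicit | $(n+2)^{-1/2}$ | $0$ | $\approx0.591$ |
| Implicit | any of the above | any | $\approx0.591$ |

In [1], $Q$ is a single point and $z=(2,-5,3)^T$, so $v=\frac16(5,-13,-5)^T$. On this instance $g_n=B^*BZ_n$, and (13) gives $Z_n\to0$. With $s_n=1/(n+2)$, it follows that

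$$n(x_n-z)\to-\tfrac54(5,-13,-5)^T.$$

This vector has norm approximately $18.50$, in agreement with the table in [1], and the limit explains the successful extrapolation noted in Section 1. By Theorem 10, with these weights no extrapolation rule guarantees a factor below $1$ on all instances. By Theorem 6, after the weights are multiplied by $4/3$, the rule $2x_n-x_{\lfloor n/2\rfloor}$ accelerates convergence on every instance.
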